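# Dealing the Eigenvalues: What the Gauss–Newton Term Says About the Hessian at a Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a neural network loss at a local minimum is often replaced by its Gauss–Newton term. We ask what minimality alone implies about this replacement, for a ReLU network with $L$ layers and the cross-entropy loss.

Deal the ordered eigenvalues of each matrix into $L$ hands, as one deals cards. At every local minimum away from the ReLU kinks, the hands are the spectra of symmetric matrices satisfying $B_1+\dots+B_L=C_1+\dots+C_L$. Conversely, every pair of spectra with this property occurs at a local minimum, to any accuracy, once one common large eigenvalue is adjoined. For $L=2$ nothing needs to be adjoined.

In particular, the two spectral norms agree within a factor $L$, for any data and width. This factor is optimal in both directions, even at arbitrarily small training loss.

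## 1 Introduction

The Hessian of a neural network loss is a sum $H=G+E$. The G-term $G$, or Gauss–Newton matrix, is positive semidefinite and involves only first derivatives of the network. The H-term $E$ is indefinite in general and is usually discarded.

Kiselev and Grabovoy [1] study how the loss surface changes when an object is added to the sample. Their analysis makes two separate simplifications: it expands the loss at a local minimum, and it replaces $H$ by $G$. The replacement is supported by measured spectra [3, 4]. It cannot be justified by vanishing residuals, because cross-entropy residuals are nonzero at every finite parameter value.

We ask whether the first simplification already controls the second. *Which pairs of spectra can the G-term and the Hessian have at a local minimum?* The answer is a system of linear inequalities that depends on the network only through its depth.

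**Contributions.**

- We prove a necessary condition on the two spectra. It implies $\lambda_1(H)\le\lambda_1(G)+\dots+\lambda_L(G)$, and the same inequality with $G$ and $H$ exchanged.
- We prove that, after a small enlargement of the network, the H-term at a minimum can be prescribed freely, subject only to its evident linear constraints and to $G+E\succeq0$.
- We deduce that the spectral condition is sufficient up to one extra eigenvalue, and we find the best comparison constant for every Schatten norm.

**Outline.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and Section 5 gives examples. Sections 6 and 7 discuss their scope. The main proofs are in Appendix A.

## 2 Related Work

**The Gauss–Newton Approximation.** Measurements attribute the Hessian outliers to the G-term [3, 4]. The approximation is exact at zero residual [5]. The two terms have also been compared under a freeness assumption [6], at infinite width [7], and through their ranks in linear networks [8]. The discarded term affects sharpness regularization [9]. However, these works do not determine what is possible at a minimum of a finite ReLU network with nonzero residuals. The sequel [2] to [1] takes a bound on the Hessian as a hypothesis.

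**Layer Structure of the Hessian.** Botev, Ritter and Barber [10] observed that $G$ and $H$ have the same diagonal layer blocks when the activations are piecewise linear. Recent analyses of the block structure include [11, 12]. At a minimum, the bare inequality $\|H\|_2\le L\|G\|_2$ follows quickly from this observation and classical pinching [13]. We know of no earlier result on its optimality for networks, or on the set of possible spectra.

**Eigenvalues of Sums and Blocks.** Klyachko [14] described the spectra of sums of Hermitian matrices; see Fulton's survey [15]. Fomin, Fulton, Li and Poon [16] solved related two-block problems by splitting a spectrum into its odd and even terms. Our dealing criterion follows their idea, and for $L=2$ our Lemma 1 is a variant of their results. For general $L$ we combine a standard Schubert calculus argument [15, 17] with an identity of Littlewood [18]. These results do not say which matrices arise from networks.

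**Constructing Minima.** Ding, Li and Sun [19] choose labels that turn a given point into a local minimum. Products of weights along paths are used in [20, 21] to study identifiability. We use both ideas, together with the polynomials that show cyclic polytopes to be neighborly [22]. Our task is to prescribe both Hessian terms at once.

## 3 Preliminaries

### 3.1 General notation

We consider a fully connected ReLU network with $L\ge2$ layers, no biases and $K$ classes. Its units lie in levels $0,\dots,L$, and layer $p$ consists of the edges from level $p-1$ to level $p$. The logits are
$$z_\theta(x)=W^{(L)}D^{(L-1)}W^{(L-1)}\cdots D^{(1)}W^{(1)}x,$$
where the diagonal $0/1$ matrices $D^{(p)}$ record the active units. With $\mathbf p=\operatorname{softmax}(z)$ and one-hot labels, the loss is
$$\mathcal L(\theta)=\frac1m\sum_{i=1}^m\ell(z_\theta(x_i),y_i),\qquad \ell(z,y)=-\sum_c y_c\log \mathbf p_c .$$
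A point $\theta$ is *smooth* if no hidden preactivation vanishes on the dataset.

**Assumption 1.** The point $\theta^*$ is a smooth local minimum of $\mathcal L$.

The *spectrum* $\lambda(M)$ of a positive semidefinite matrix is the decreasing list of its eigenvalues, continued by zeros. Distances between spectra are taken in $\ell_1$.

### 3.2 Hessian decomposition

Let $J_i$ be the Jacobian of $z_\theta(x_i)$ in $\theta$, and let $A_i=\operatorname{diag}(\mathbf p_i)-\mathbf p_i\mathbf p_i^\top$. Then $H=G+E$, where
$$G=\frac1m\sum_iJ_i^\top A_iJ_i,\qquad E=\frac1m\sum_{i,c}(\mathbf p_i-y_i)_c\,\nabla^2_\theta z_\theta(x_i)_c .$$

Call a symmetric matrix indexed by edges *admissible* if

1. its $(e,e')$ entry is zero unless $e$ and $e'$ are distinct edges of a common input–output path, and
2. it annihilates the directions that add $\mathbf 1v^\top$ to $W^{(L)}$.

Every H-term is admissible, because the logits are sums of path products and $\mathbf 1^\top(\mathbf p_i-y_i)=0$. In particular, the diagonal layer blocks satisfy $H_{pp}=G_{pp}$.

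A *weighted dataset* has arbitrary positive weights in place of $1/m$, and probability vectors as labels. Its loss is a positive combination of one-hot losses. For a fixed architecture, let $\mathfrak G$ be the closure of the set of G-terms of weighted datasets at smooth points. These points need not be minima.

### 3.3 Nondegenerate minima

The loss is unchanged when we add $\mathbf 1v^\top$ to $W^{(L)}$. It is also unchanged when we multiply the incoming weights of a hidden unit by $c>0$ and divide its outgoing weights by $c$. Let $\mathcal S(\theta)$ be the span of the corresponding tangent directions. If every hidden unit has a nonzero incoming weight, these directions are independent, as one checks layer by layer. Then $\dim\mathcal S$ is locally constant.

A smooth critical point with this property is a *nondegenerate minimum* if $H\succeq0$ and $\ker H=\mathcal S(\theta)$. Such a point is a strict local minimum on a slice transversal to $\mathcal S(\theta)$. Every nearby point is equivalent under the symmetries to a nearby point of the slice, so Assumption 1 holds.

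By the implicit function theorem on the slice, a nondegenerate minimum persists under $C^2$-small perturbations of the loss that have the same symmetries.

## 4 Spectra of the two matrices at a minimum

### 4.1 The necessary condition

For $t=1,\dots,L$, the $t$-th *hand* of a spectrum $\lambda$ is
$$\lambda^{[t]}=(\lambda_t,\lambda_{t+L},\lambda_{t+2L},\dots).$$
Two spectra $\lambda,\mu$ are *$L$-compatible* if there are real positive semidefinite matrices of a common size such that
$$B_1+\dots+B_L=C_1+\dots+C_L,\qquad \lambda(B_t)=\lambda^{[t]},\quad \lambda(C_t)=\mu^{[t]}. \tag{1}$$
For each matrix size, Klyachko's theorem makes (1) equivalent to equality of traces and finitely many explicit linear inequalities in $\lambda,\mu$.

Theorem 1 and Corollary 1 are proved in Appendix A.1.

**Theorem 1.** *Under Assumption 1, the spectra of $G$ and $H$ are $L$-compatible.*

**Corollary 1.** *Under Assumption 1, for all $j\ge0$,*
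$$\lambda_{Lj+1}(H)\le\sum_{i=j+1}^{j+L}\lambda_i(G),\qquad\quad \sum_{i\le j}\lambda_i(H)\le\sum_{i\le Lj}\lambda_i(G). \tag{2}$$
*For every continuous convex $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$,*
$$L\operatorname{tr}\varphi(H/L)\le\operatorname{tr}\varphi(G). \tag{3}$$
*These inequalities also hold with $G$ and $H$ exchanged. In particular, for $1\le q\le\infty$, the Schatten $q$-norms of $G$ and $H$ agree within a factor $L^{1-1/q}$.*

The residuals, the width and the sample size do not enter. Taking $\varphi(x)=-\log(1+x/\gamma)$ compares the log-determinants used in Laplace approximations.

### 4.2 Freedom of the H-term

At a smooth minimum we have $G\in\mathfrak G$, the matrix $E$ is admissible, and $G+E\succeq0$. One might expect the equation $\nabla\mathcal L=0$ to impose further relations. The next theorem, proved in Appendix A.2, shows that none survives a small enlargement of the network. The notation $\oplus\,0$ means extension by zero to the new edges.

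**Theorem 2.** *Fix an architecture. Let $\bar G\in\mathfrak G$, and let $\bar E$ be admissible with $\bar G+\bar E\succeq0$. Add $2L-1$ units to the input level and to each hidden level, and add one class. For every $\varepsilon>0$, the enlarged network has an unweighted dataset with one-hot labels and a nondegenerate minimum $\theta^*$ at which*
$$\|G-\bar G\oplus0\|_2<\varepsilon,\qquad \|H-(\bar G+\bar E)\oplus0\|_2<\varepsilon,\qquad \mathcal L(\theta^*)<\varepsilon .$$

By persistence, the conclusion continues to hold after any sufficiently small change of the inputs.

### 4.3 Sufficiency and optimal constants

Call a pair $(\lambda,\mu)$ *attainable* at depth $L$ if some fixed architecture of that depth has the following property. For every $\varepsilon>0$, there are a dataset and a nondegenerate minimum with loss below $\varepsilon$ at which $\lambda(G)$ and $\lambda(H)$ are within $\varepsilon$ of $\lambda$ and $\mu$.

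Theorem 3 is proved in Appendix A.3.

**Theorem 3.**

*(a) If $\lambda$ and $\mu$ are $L$-compatible, then the pair $(R,\lambda_1,\lambda_2,\dots)$, $(R,\mu_1,\mu_2,\dots)$ is attainable in the limit $R\to\infty$. Precisely, in one fixed architecture, the approximation above holds for every $\varepsilon>0$ and all $R\ge R_0(\varepsilon)$.*

*(b) At depth $2$, a pair is attainable if and only if it is $2$-compatible.*

*(c) Let $\alpha$ be any spectrum, and let $\alpha^{\oplus L}$ repeat each of its entries $L$ times. Both $(L\alpha,\alpha^{\oplus L})$ and $(\alpha^{\oplus L},L\alpha)$ are attainable at depth $L$. If $\alpha$ has one nonzero entry, three classes and hidden width $3L$ suffice.*

The pairs in (c) give equality in (3) and in its exchanged form. So all the constants $L^{1-1/q}$ are optimal. Over smooth local minima of depth-$L$ networks with $G\neq0$,
$$\sup\frac{\|H\|_2}{\|G\|_2}=L,\qquad \inf\frac{\|H\|_2}{\|G\|_2}=\frac1L .$$

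## 5 Examples

**A pair excluded at depth two.** Take $\lambda=(6,1,1,1)$ and $\mu=(3,3,3)$. For $L=2$ they satisfy the partial-sum inequalities in (2) in both directions, and hence (3). They are still incompatible, because $\lambda_2(B_1+B_2)\le2$ while $\lambda_2(C_1+C_2)\ge3$. For $L=3$ they are compatible, with both sums equal to $\operatorname{diag}(6,3)$.

**Counting outliers.** Suppose $G$ has $j$ outliers and its other eigenvalues are at most $b$. By (2), at most $Lj$ eigenvalues of $H$ exceed $Lb$. Theorem 3(c) shows that each outlier can indeed split into $L$ equal ones, and that $L$ equal outliers can merge.

**Bounded weights.** Assume, as in [1], that $\|W^{(p)}\|_2\le M_W$ and $\|x_i\|_2\le M_x$. Each layer's Jacobian has norm at most $M_xM_W^{L-1}$, and $\|A_i\|_2\le\frac12$. Inequality (6) below then gives, under Assumption 1,
$$\|H\|_2\le\sum_p\|G_{pp}\|_2\le\tfrac L2M_x^2M_W^{2L-2}.$$
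So the method of [1], which sums bounds over layers, controls the exact Hessian of the mean loss at a minimum with no extra factor.

**Two classes.** Let $K=2$. For a unit $u$ in the last hidden level, put $a=W^{(L)}_{1u}-W^{(L)}_{2u}$. The entries of $E$ between an outgoing edge of $u$ and its incoming edges form a vector $\pm w$, and the gradient in the incoming weights is $aw$.

If $a\ne0$, criticality gives $w=0$. If $a=0$, the diagonal entries of $G$ and $H$ at the incoming edges vanish. Their rows then vanish by positivity, and again $w=0$. The last two layers therefore act as one block, and Theorem 1 holds with $L-1$ in place of $L$. Thus three classes are needed in Theorem 3(c).

## 6 Discussion

The proof of Theorem 1 uses only positivity and the equality of diagonal blocks. It therefore also covers biases, convolutions, skip connections and any $C^2$ loss that is convex in the logits. With weight decay $\frac\gamma2\|\theta\|^2$, it applies to $G+\gamma I$ and $H+\gamma I$.

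The results have four limitations.

1. ReLU minima can lie on kinks [23], and Assumption 1 excludes them.
2. For $L\ge3$ we do not know whether the extra eigenvalue in Theorem 3(a) can always be removed. The optimal constants do not depend on this.
3. The constructed minima are local and the datasets are designed. We make no claim about global minima or typical training runs, and we report no experiments.
4. The comparison concerns the mean loss. It does not cover the single-object Hessians that also appear in [1], since these need not be positive semidefinite.

## 7 Conclusion

At a smooth local minimum of a ReLU network, the G-term determines the sharpness to within a factor equal to the depth. A small training loss alone does not improve this factor. The finer relations between the two spectra are described by (1), exactly for two layers and up to one eigenvalue in general.

## A Appendix

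### A.1 Proof of Theorem 1 and Corollary 1

Under Assumption 1, the matrices $G$ and $H$ are positive semidefinite and have equal diagonal blocks. After padding the blocks with zeros to a common size, Theorem 1 follows from the next lemma.

**Lemma 1.** *Two spectra are $L$-compatible if and only if, for some $n$, they belong to real positive semidefinite matrices on $(\mathbb R^n)^L$ with the same $L$ diagonal blocks.*

For $I=\{i_1<\dots<i_r\}$, let $\pi(I)$ be the partition $(i_r-r,\dots,i_1-1)$. Write $s_I$ for its Schur function and $\langle\cdot,\cdot\rangle$ for the Hall inner product. We use the following result.

**Klyachko's theorem** [14, 15]. *Let $\alpha,\beta^1,\dots,\beta^L\in\mathbb R^n$ be decreasing. There are Hermitian matrices with eigenvalues $\beta^1,\dots,\beta^L$ whose sum has eigenvalues $\alpha$ if and only if $\sum_j\alpha_j=\sum_{t,i}\beta^t_i$ and*
$$\sum_{j\in J}\alpha_j\le\sum_t\sum_{i\in I_t}\beta^t_i \tag{4}$$
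*for all $r<n$ and all $r$-subsets $J,I_1,\dots,I_L$ of $\{1,\dots,n\}$ with $\langle s_J,s_{I_1}\cdots s_{I_L}\rangle>0$. In that case the matrices can be taken real symmetric.*

*Proof of Lemma 1.* Let $M\succeq0$ have spectrum $\lambda$ and diagonal blocks $M_{pp}$ of size $n$. Put $\alpha=\sum_p\lambda(M_{pp})$. We verify (4) for $\beta^t=\lambda^{[t]}$; the trace condition is clear. Fix $J,I_1,\dots,I_L$ as in (4), and let
$$F=\{L(i-1)+t:\ i\in I_t,\ 1\le t\le L\}=\{f_1<\dots<f_{Lr}\}.$$
The right side of (4) is $\sum_{f\in F}\lambda_f$.

*Step 1: a nonzero coefficient.* Let $h_j$ denote the complete symmetric functions. Let $\psi$ be the ring homomorphism with $\psi(h_j)=h_{j/L}$ if $L$ divides $j$, and $\psi(h_j)=0$ otherwise. Since the complete and monomial bases are dual, $\psi$ is adjoint to the substitution $x_i\mapsto x_i^L$.

The Jacobi–Trudi formula reads $s_F=\det(h_{f_a-b})_{a,b\le Lr}$. After applying $\psi$, the matrix splits into blocks by residue modulo $L$. Hence $\psi(s_F)=\pm s_{I_1}\cdots s_{I_L}$, which is Littlewood's identity. It follows that
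$$\langle s_J(x_1^L,x_2^L,\dots),\,s_F\rangle\ne0 .$$

Let $V$ be the representation with character $s_J$ of a general linear group of large rank. Then $s_J(x^L)$ is the trace on $V^{\otimes L}$ of the group element composed with the cyclic shift of factors. The shift commutes with the group, so only constituents of $V^{\otimes L}$ appear in the Schur expansion of $s_J(x^L)$. Therefore
$$\langle (s_J)^L,s_F\rangle>0. \tag{5}$$

*Step 2: a test subspace.* Write $J=\{j_1<\dots<j_r\}$, and order eigenvectors by decreasing eigenvalue. Let $X_p\subset\mathrm{Gr}(r,\mathbb C^n)$ consist of the subspaces that, for every $a$, meet the span of the first $j_a$ eigenvectors of $M_{pp}$ in dimension at least $a$. Let $Y\subset\mathrm{Gr}(Lr,\mathbb C^{Ln})$ consist of the subspaces that, for every $a$, meet the span of eigenvectors $f_a,\dots,Ln$ of $M$ in dimension at least $Lr+1-a$.

Orthonormal bases adapted to these intersections give the following bounds on the traces of compressions:
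$$\operatorname{tr}(M_{pp}|V_p)\ge\sum_{j\in J}\lambda_j(M_{pp})\quad(V_p\in X_p),\qquad \operatorname{tr}(M|U)\le\sum_{f\in F}\lambda_f\quad(U\in Y).$$

The cohomology class of the Schubert variety $Y$ is $s_F$, evaluated at the Chern roots of the dual tautological bundle. A Schur class integrates over $X_p$ to $1$ if it is $s_J$, and to $0$ otherwise. Under the map $(V_1,\dots,V_L)\mapsto\bigoplus_pV_p$, the class of $Y$ pulls back to
$$\sum_{\kappa_1,\dots,\kappa_L}\langle s_F,s_{\kappa_1}\cdots s_{\kappa_L}\rangle\; s_{\kappa_1}\otimes\dots\otimes s_{\kappa_L},$$
where the sum runs over partitions. Its integral over $\prod_pX_p$ is the positive number (5). So some $\bigoplus_pV_p$ with $V_p\in X_p$ lies in $Y$. Since $\operatorname{tr}(M|\bigoplus_pV_p)=\sum_p\operatorname{tr}(M_{pp}|V_p)$, inequality (4) follows.

Thus $\operatorname{diag}(\alpha)$ is a sum of real symmetric matrices with spectra $\lambda^{[1]},\dots,\lambda^{[L]}$. The vector $\alpha$ depends only on the diagonal blocks. Two matrices with the same diagonal blocks therefore satisfy (1).

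*Step 3: the converse.* Suppose (1) holds with $n\times n$ matrices and common sum $S$. Let $u_1,\dots,u_L$ be the orthonormal Fourier basis of $\mathbb C^L$. The matrix $\sum_tu_tu_t^*\otimes B_t$ has spectrum $\lambda$, and all its diagonal blocks equal $S/L$.

Write this matrix as $Z^*Z$ with $Z=[Z_1\cdots Z_L]$ square. Then $ZZ^*=\sum_pZ_pZ_p^*$ has spectrum $\lambda$, and each summand has the spectrum of $S/L$. By Klyachko's theorem, real summands with these properties exist. Write them as $Y_pY_p^\top$ with $Y_p^\top Y_p=S/L$. The real block matrix $(Y_p^\top Y_q)_{p,q}$ has spectrum $\lambda$ and diagonal blocks $S/L$. The same construction applies to $\mu$. ∎

*Proof of Corollary 1.* Use (1) with $\lambda=\lambda(G)$, $\mu=\lambda(H)$ and common sum $S$. Deleting the eigenvalues $\lambda_1,\dots,\lambda_j$ from the matrices $B_t$ changes $S$ by rank at most $j$. What remains has norm at most $\lambda_{j+1}+\dots+\lambda_{j+L}$. Since $\mu_{Lj+1}=\lambda_{j+1}(C_1)\le\lambda_{j+1}(S)$, the first inequality in (2) follows.

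As in Step 3, $H$ has the spectrum of a sum of matrices with spectra $\lambda(H_{pp})=\lambda(G_{pp})$. Ky Fan's maximum principle, used twice, gives
$$\sum_{i\le j}\lambda_i(H)\le\sum_p\sum_{i\le j}\lambda_i(G_{pp})\le\sum_{i\le Lj}\lambda_i(G). \tag{6}$$

So the partial sums of $(\mu/L)^{\oplus L}$ are at most those of $\lambda$ at multiples of $L$. Between these indices the former are linear and the latter concave, so the inequality holds at every index. The totals agree. Hence $\lambda$ majorizes $(\mu/L)^{\oplus L}$, which gives (3). The argument is symmetric in $G$ and $H$. ∎

### A.2 Proof of Theorem 2

Let $O_p$ and $N_p$ be the old and new units in level $p$. Fix one new unit $s_p\in N_p$ in each level, so that $s_L$ is the new class. Class $1$ is an old class.

**Step 1: a base point with many activation patterns.** Give distinct real labels $a_v$ to the units of $N_0$ and to all hidden units. For $u\in N_p$ with $p<L$, let $\Lambda_u$ be its Lagrange basis polynomial for the $2L-1$ labels of $N_p$. Define $\theta^0$ by the following weights, with all others zero.

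| Edge | Weight |
|---|---|
| from $u\in N_{p-1}$ to any $v$ in level $p$, for $1\le p<L$ | $\Lambda_u(a_v)$, which is nonzero |
| from $N_{L-1}$ to $s_L$ | $1$ |
| from $O_{p-1}$ to $N_p$, for $2\le p\le L$ | $-\eta$ |

We claim that, for small $\eta>0$, every pattern with at most one inactive unit in each hidden level occurs on an open set of inputs.

First take $\eta=0$. Choose a unit $v_p$ and a sign in each hidden level. Put
$$q(a)=\prod_{p=1}^{L-1}(a-a_{v_p})^2+\tilde q(a),$$
where $\tilde q$ has degree at most $L-2$ and $\tilde q(a_{v_p})=\pm\delta^{L-p}$ with the chosen signs. Feed $q(a_u)$ to each $u\in N_0$ and zero to $O_0$.

Lagrange interpolation reproduces $q$, since $\deg q\le 2L-2$. By induction on $p$, the preactivation of a unit $v$ in level $p$ is $q(a_v)+O(\delta^{L-p+1})$, and its activation is $q(a_v)+O(\delta^{L-p})$. For small $\delta$, each $v_p$ therefore has the chosen sign, and all other hidden preactivations are positive. Also, $s_L$ has the strictly largest logit. These finitely many strict inequalities persist for small $\eta>0$ and nearby inputs. This proves the claim, and we fix such an $\eta$.

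Choose a basis of the input space inside each of these open sets, and call the chosen inputs $x_i$ the *probes*. Their activation patterns are constant for $\theta$ near $\theta^0$. Let $Z(\theta)$ be the list of their logit vectors, each projected onto $\mathbf 1^\perp$.

For any units $v_0,\dots,v_{L-1}$, one per level, and any $r\perp\mathbf 1$, define the path function
$$\Phi(\theta)=\big(r^\top W^{(L)}e_{v_{L-1}}\big)\prod_{p=1}^{L-1}W^{(p)}_{v_pv_{p-1}} . \tag{7}$$
Near $\theta^0$, it is a fixed linear functional of $Z(\theta)$. Indeed, within each pattern, a linear combination of the probes replaces the input by $e_{v_0}$. An alternating sum over $D^{(p)}\in\{I,\,I-e_{v_p}e_{v_p}^\top\}$ then replaces each $D^{(p)}$ by $e_{v_p}e_{v_p}^\top$.

**Step 2: the probes detect every direction except the symmetries.** We show that $\ker DZ(\theta^0)=\mathcal S(\theta^0)$. The inclusion $\supset$ is clear. Note that, for each hidden unit $v$ in level $p$, the edges $s_{p-1}\to v$ and $v\to s_{p+1}$ have nonzero weight.

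Let $d\in\ker DZ(\theta^0)$. Subtract a logit shift so that $d$ vanishes on the edges into class $1$. Then subtract rescaling directions, level by level, so that $d$ vanishes on all edges $s_{p-1}\to v$ with $v$ hidden. The second operation preserves the first, because the edges into class $1$ have zero weight.

Take an edge $u\to v$ in layer $p$ that does not end in class $1$. Complete it to a path using the units $s_j$ in all other levels. Use (7) with $r=e_c-e_1$, where $c$ is the endpoint. All factors other than that of $u\to v$ are nonzero at $\theta^0$. The direction $d$ vanishes on the earlier edges by our normalization, and on the later edges by downward induction on $p$. Since $D\Phi(\theta^0)d=0$, it vanishes on $u\to v$ too. Thus $d=0$.

Rank is lower semicontinuous, and $\mathcal S(\theta)\subset\ker DZ(\theta)$ has constant dimension near $\theta^0$. So $DZ$ has constant rank there, with kernel $\mathcal S(\theta)$ and locally bounded pseudoinverse.

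The matrix $G_{\rm pr}(\theta)=\sum_iJ_i^\top A_iJ_i$, summed over the probes, has the same kernel. Hence there are $c,C>0$, depending only on the choices in Step 1, such that near $\theta^0$
$$\|G_{\rm pr}(\theta)\|_2\le C,\qquad G_{\rm pr}(\theta)\succeq cI\ \text{ on }\mathcal S(\theta)^\perp. \tag{8}$$

Fix $\kappa>0$ with $(C+c)\kappa<\varepsilon$. Choose a weighted dataset and a smooth point $\bar\theta$ of the old network whose G-term $\tilde G$ is within $c\kappa/2$ of $\bar G$. After a small perturbation, all entries of $\bar\theta$ are nonzero. Discard objects with an entirely inactive hidden level, since their Jacobians vanish. For small $t>0$, put
$$\theta^t=\theta^0+t(\bar\theta\oplus0).$$

**Step 3: representing $\bar E$.** We construct vectors $\rho^t=(\rho_i^t)_i$, with $\rho_i^t\perp\mathbf 1$, such that
$$\nabla\langle\rho^t,Z\rangle(\theta^t)=0,\qquad \nabla^2\langle\rho^t,Z\rangle(\theta^t)=\bar E\oplus0+O(t). \tag{9}$$

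Call an *old coordinate* either the weight of an old edge in a layer $p<L$, or a form $r^\top W^{(L)}e_u$ with $u\in O_{L-1}$ and $r\perp\mathbf 1$ supported on the old classes. Every old coordinate $\omega$ vanishes at $\theta^0$. We write $\omega(\theta^t)=t\bar\omega$.

By admissibility, $\bar E\oplus0$ is a linear combination of matrices $\nabla^2(\omega\omega')$, where $\omega,\omega'$ are old coordinates on a common path, in layers $p<p'$. Complete such a pair to a path using the units $s_j$ in the remaining levels. If $p'<L$, take $r=e_{s_L}-e_1$.

If $p'\ne p+2$, then (7) has the form $\Phi=\omega\omega'\chi$ with $\chi(\theta^0)\ne0$. At $\theta^t$ its gradient is $O(t)$, and its Hessian is $\chi(\theta^0)\nabla^2(\omega\omega')+O(t)$.

If $p'=p+2$, the edge between the two is also old. Then $\Phi=\omega\omega''\omega'\chi$ with $\chi(\theta^0)\neq0$. At $\theta^t$, the function $\Phi/t$ has gradient $O(t)$ and Hessian
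$$\chi(\theta^0)\,\nabla^2\big(\bar\omega''\,\omega\omega'+\bar\omega\,\omega''\omega'+\bar\omega'\,\omega\omega''\big)+O(t).$$
Here $\bar\omega''\ne0$. The last two products involve adjacent layers, so the first case cancels them.

A linear combination now gives $\rho^t$ with the required Hessian and with gradient $O(t)$. This gradient lies in the row space of $DZ(\theta^t)$. Since the pseudoinverse is bounded, a change of size $O(t)$ in $\rho^t$ removes the gradient, and it alters the Hessian by $O(t)$. This proves (9).

**Step 4: a weighted dataset.** We use three groups of objects. All predictions are evaluated at $\theta^t$.

*(i) Old objects.* Replace each old input $\bar x$ by $(t^{-L}\bar x,-\mathbf 1)$, multiply its weight by $t^2$, and label it by its own prediction.

The new hidden units are strictly inactive. In level $1$ their preactivation is $-1$, and later they receive only negative contributions from active old units. The old preactivations in level $p$ are $t^{p-L}$ times their values in the old network, up to a factor $1+o(1)$. So the old logits converge to their former values, and the new logit is at most a negative constant times $1/t$.

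The Jacobian of the old logits is $t^{-1}(\bar J\oplus0+o(1))$, where $\bar J$ is the Jacobian in the old network. The Jacobian of the new logit grows polynomially in $1/t$, while its class probability is exponentially small. This group therefore contributes $\tilde G\oplus0+o(1)$ to the G-term. It contributes nothing to the gradient or the H-term.

*(ii) Probes.* Include each probe with weight $\kappa$, labelled by its own prediction. This contributes only the G-term $\kappa G_{\rm pr}(\theta^t)$.

*(iii) Shrunken probes.* Include $\tau x_i$ with weight $\tau^{-3/2}$ and label $\mathbf p(\tau x_i)-\tau^{1/2}\rho_i^t$. For fixed $t$ and small $\tau>0$, this label is a probability vector, since the prediction tends to the uniform distribution. As $z_\theta(\tau x)=\tau z_\theta(x)$, the gradient and H-term of this group are exactly the two quantities in (9). Its G-term is $O(\tau^{1/2})$.

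Choose $t$ small, and then $\tau$ small. The point $\theta^t$ is smooth and critical, and
$$G=\bar G\oplus0+\kappa G_{\rm pr}+\Delta_1,\qquad H=(\bar G+\bar E)\oplus0+\kappa G_{\rm pr}+\Delta_2,$$
with $\|\Delta_1\|_2,\|\Delta_2\|_2<c\kappa$. By (8), $H$ is positive definite on $\mathcal S(\theta^t)^\perp$. At a critical point it annihilates $\mathcal S(\theta^t)$. So $\theta^t$ is a nondegenerate minimum, and both matrix errors are below $\varepsilon$.

**Step 5: an ordinary dataset with small loss.** Choose $\beta>0$ so that the present loss value is below $\beta\varepsilon$. Add the object $Tx_1$ with label $s_L$ and weight $\beta$. As $T\to\infty$, its loss tends to zero in $C^2$ near $\theta^t$, and its G-term tends to zero uniformly there. Fix a large $T$.

Split the soft labels into one-hot terms, and replace their weights by close positive rationals. The nondegenerate minimum and all the strict inequalities persist.

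Let $w\ge\beta$ be the total weight. Repeating objects gives an unweighted dataset whose mean loss is the weighted loss divided by $w$. Its value at the minimum is below $\varepsilon$. Finally, multiply all parameters by $w^{-1/2}$ and all inputs by $w^{L/2}$. This preserves the logits and multiplies $G$ and $H$ by $w$, which restores their size. ∎

### A.3 Proof of Theorem 3

We first construct enough elements of $\mathfrak G$ to apply Theorem 2.

**Lemma 2.** *Let $\mathcal G,\mathcal H\succeq0$ act on $(\mathbb R^d)^L$ and have equal diagonal blocks. Suppose that:*

1. *the block $(p,p+1)$ of $\mathcal H-\mathcal G$ is diagonal for $p=L-2,L-4,\dots$, with $p\ge1$;*
2. *$\mathcal G=\sum_{a=1}^M\gamma_a\gamma_a^\top$, where each $\gamma_a$ is entrywise nonnegative and has at most one nonzero entry in its last block.*

*Then $(\lambda(\mathcal G),\lambda(\mathcal H))$ is attainable in an architecture that depends only on $L,d,M$. It has $2d+1$ classes and hidden widths at most $d+M+2L-1$. If $L=2$, the first block of each $\gamma_a$ may have arbitrary signs.*

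*Proof.* For $0\le p<L$, give level $p$ a set of $M$ *helper* units and $d_p$ *main* units. Here $d_p=1$ if $L-p$ is odd, and $d_p=d$ otherwise. Take $2d$ classes, and put $r_j=(e_{2j-1}-e_{2j})/\sqrt2$.

Define an isometric embedding $\iota$ of $(\mathbb R^d)^L$ into the parameter space. For $p<L$, block $p$ goes to the $d$ edges of layer $p$ between main units. In block $L$, the vector $e_j$ goes to the column $r_j$ at the single main unit of level $L-1$.

The matrix $\iota(\mathcal H-\mathcal G)\iota^\top$ is admissible. Indeed, edges in nonadjacent layers always lie on a common path. Main edges in adjacent layers either all share one unit or are covered by condition 1. Also, $r_j\perp\mathbf 1$. By Theorem 2, it remains to show that $\iota\mathcal G\iota^\top\in\mathfrak G$.

Since $\mathfrak G$ is closed, we may assume that the blocks $\gamma_{a,p}$ with $p<L$ are strictly positive, and that $\gamma_{a,L}=f_ae_{j(a)}$ with $f_a>0$. View $\gamma_{a,p}$ as a $d_p\times d_{p-1}$ matrix, which has rank one. Start from the scalars $\xi_{a,L-1}=f_a$ and $\zeta_{a,L-1}=1$. Working downward, choose positive vectors with
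$$\gamma_{a,p}=\zeta_{a,p}\xi_{a,p-1}^\top\quad(1\le p<L),\qquad \zeta_{a,p}^\top\xi_{a,p}=f_a\quad(0\le p<L).$$
For $L=2$, we need only $\xi_{a,0}\ne0$, because no signs are used at the input level.

Fix a small $\eta>0$ and a large $\beta$. In each layer $p<L$, use the following weights.

| Edge | Weight |
|---|---|
| main to main | $0$ |
| helper $a$ to main | $\xi_{a,p}/\eta$ |
| main to helper $a$ | $\zeta_{a,p-1}^\top/\eta$ |
| helper $a$ to helper $a$ | $1-f_a/\eta^2$ |
| helper $a$ to any other helper | $-\beta$ |

In layer $L$, the main unit has column $\sum_jr_j$. Helper $a$ has column $\eta r_{j(a)}$ on the classes $2j(a)-1,2j(a)$, and entry $-\beta$ on every other class.

Object $a$ has input $(\xi_{a,0},\eta e_a)$. For large $\beta$, forward induction shows that its activations in level $p$ are $(\xi_{a,p},\eta e_a)$, with all other helpers strictly inactive. Backward induction shows that the derivative of $r_{j(a)}^\top z$ in the preactivations of hidden level $p$ is $(\zeta_{a,p},\eta e_a)$. Both inductions use the identity $f_a/\eta+(1-f_a/\eta^2)\eta=\eta$. Hence
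$$g_a:=\nabla_\theta\big(r_{j(a)}^\top z\big)=\iota\gamma_a+O(\eta),$$
and $g_a$ does not depend on $\beta$.

As $\beta\to\infty$, the probabilities of the other classes decay exponentially, while the Jacobian is $O(\beta)$. So the G-term of object $a$ tends to a positive multiple of $g_ag_a^\top$. Weight the object by the reciprocal of that multiple, sum over $a$, and let $\eta\to0$. ∎

*Proof of (c).* Let $D$ be the diagonal matrix of the $d$ nonzero entries of $\alpha$. The matrices $\mathbf 1\mathbf 1^\top\otimes D$ and $I_L\otimes D$ have spectra $L\alpha$ and $\alpha^{\oplus L}$. They satisfy Lemma 2 in either order, with $M\le Ld$. For $d=1$ this gives three classes and hidden width at most $3L$.

*Proof of (a) and (b).* Let $\lambda,\mu$ be $L$-compatible. Lemma 1 gives real matrices $\mathcal G,\mathcal H\succeq0$ with these spectra and equal diagonal blocks.

The pairs of layers $(p,p+1)$ in condition 1 are disjoint and do not involve layer $L$. Changing bases in these blocks by singular value decompositions therefore achieves condition 1. Change basis in the last block so that $\mathcal G_{LL}$ is diagonal.

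Write $\mathcal G=X^\top X$ with $X$ square. The columns in the last block of $X$ are mutually orthogonal. After an orthogonal transformation on the left, they are nonnegative multiples of distinct coordinate vectors. The rows of $X$ then give
$$\mathcal G=\sum_{a=1}^M\gamma_a\gamma_a^\top,$$
where the last blocks are as required in condition 2.

For $L=2$, Lemma 2 applies at once and proves sufficiency in (b). Necessity follows from Lemma 1, since in a fixed architecture the approximating matrices have convergent subsequences, and the limits are positive semidefinite with equal diagonal blocks.

For general $L$, append a zero coordinate to every block, and let $e_*$ be the new coordinate vector of block $1$. Choose a unit vector $o$ within $\delta$ of $e_*$ that is strictly positive in blocks $1,\dots,L-1$ and zero in block $L$. Choose $T$ so that $\gamma_a+To\ge0$ for all $a$, and put $b=T\sum_a\gamma_a$. For $\varrho\ge MT^2$, define
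$$\mathcal G'=\sum_a(\gamma_a+To)(\gamma_a+To)^\top+(\varrho-MT^2)\,oo^\top+\frac{\|b\|^2}{\varrho}I .$$
This matrix satisfies condition 2, with a number of terms independent of $\delta$ and $\varrho$. Expanding gives
$$\mathcal G'=\mathcal G+vv^\top+\Delta,\qquad v=\sqrt\varrho\,o+\frac b{\sqrt\varrho},\qquad \Delta=\frac{\|b\|^2I-bb^\top}{\varrho}\succeq0 .$$
So Lemma 2 applies to $\mathcal G'$ and $\mathcal H'=\mathcal H+vv^\top+\Delta$.

As $\varrho\to\infty$, we have $\Delta\to0$ and $v/\|v\|\to o$, and $R=\|v\|^2$ takes every sufficiently large value. For large $\varrho$, a rotation within $2\delta$ of the identity sends $v$ to $\sqrt R\,e_*$. After this rotation, $\mathcal G'$ and $\mathcal H'$ differ from
$$\mathcal G+Re_*e_*^\top\qquad\text{and}\qquad\mathcal H+Re_*e_*^\top$$
by at most $4\delta\max(\|\mathcal G\|_2,\|\mathcal H\|_2)+\|\Delta\|_2$ in spectral norm. Since $\mathcal Ge_*=\mathcal He_*=0$, these two matrices have spectra $(R,\lambda_1,\lambda_2,\dots)$ and $(R,\mu_1,\mu_2,\dots)$. The dimension is fixed, so choosing $\delta$ small and then $R$ large proves (a). ∎
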